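# Sufficient Dimensionality Reduction with a Global Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient Dimensionality Reduction (SDR) seeks $d$ functions of one variable whose conditional means are most informative about another. The convergence theorem of Globerson and Tishby for their iterative projection algorithm is local, and does not bound the information carried by the resulting features. In this paper we give that algorithm a global guarantee on every finite table. We compute, in randomized polynomial time, a starting point from which all iterates carry at least $(I_d-\varepsilon)/\Lambda$ nats, where $I_d$ is the global Max-Min information. For fixed $\varepsilon$ and an $n\times n$ table, $\Lambda=O(d\log n\log\log n)$. No generative model, positivity condition or bound on the optimal parameters is assumed. We then show that the exponent of $\log n$ is optimal for every fixed $d\ge2$. No polynomial-time method achieves a factor $(\log n)^{1-\gamma}$, for any $\gamma>0$, unless NP has randomized quasi-polynomial algorithms. This remains true if the method may use any constant number of extra features.

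**Keywords:** Feature Extraction, Mutual Information, Association Models, Semidefinite Programming, Hardness of Approximation.

## 1. Introduction

A recurring task in the analysis of co-occurrence data is to summarize a sample of a variable $X$ by a few averages that say as much as possible about its source $Y$. Globerson and Tishby (2003) formulated this task as a Max-Min problem for mutual information. They showed that it is equivalent to fitting an association model (Goodman, 1985) by maximum likelihood. They also gave an algorithm of alternating $I$-projections which improves the fit monotonically, and whose fixed points are stationary points of the likelihood.

Their theorem leaves open how informative the features are, compared with the best ones. Local optimality does not answer this question. We will see that a strict local optimum can carry an arbitrarily small fraction of the optimal information. Global results for related low-rank models rely on a well-conditioned objective (Ge et al., 2017), or on data drawn from a model with bounded parameters (Davenport et al., 2014). Neither is available for a general table, where empty cells can drive the optimal parameters to infinity.

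In this work we determine the order of the best global guarantee that can be achieved efficiently. Write $I_d$ for the largest information that $d$ features can carry, and $n$ for the smaller side of the table. We prove two theorems.

* From a starting point computable in polynomial time, every iterate of the projection algorithm carries at least $(I_d-\varepsilon)/\Lambda$ nats. Here $\Lambda=O(dL\log(L/\varepsilon))$, and $L\le\log(8n/\varepsilon)$ is determined by the Rényi information of the table (Theorem 1).
* For every $d\ge2$, achieving any constant factor is NP-hard. Achieving $(\log n)^{1-\gamma}$ would put NP in randomized quasi-polynomial time (Theorem 2).

For fixed $d\ge 2$ and $\varepsilon$, the best polynomial-time factor is therefore $(\log n)^{1\pm o(1)}$, under the stated complexity assumption. We know of no earlier worst-case approximation guarantee for SDR, and of no earlier inapproximability result.

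The main step compares arbitrary features with bounded ones, using a reweighting theorem of Cohen et al. (2015). The bounded problem is then treated by the semidefinite method of Alon and Naor (2006). The lower bound starts from the hardness of independent sets established by Khot et al. (2017, 2023).

We begin by recalling the variational problem, and then bound its optimum by a short list of convex programs. Rounding these programs gives the starting point for the projection algorithm. We next prove the lower bound and give an example of a poor local optimum. We close with a comparison to other methods.

## 2. Problem Formulation

Let $p(x,y)$ be a distribution on finite sets $X\times Y$, with positive marginals $\mu(x)$ and $\nu(y)$. Its cells may be zero. Put
$$p_0(x,y)=\mu(x)\nu(y),\qquad w=p/p_0,\qquad n=\min(|X|,|Y|).$$
Angle brackets denote expectations, $|\cdot|$ is the Euclidean norm of a vector, and logarithms are natural unless a base is shown.

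The *information in the measurement* of $\phi:X\to\mathbb R^d$, denoted $I_M(\phi,p)$, is the least mutual information $I[q]$ of a distribution $q$ that has marginals $\mu,\nu$ and satisfies $\langle\phi\rangle_{q(x|y)}=\langle\phi\rangle_{p(x|y)}$ for all $y$. The SDR problem is to find features approaching
$$I_d(p)=\sup_{\phi:X\to\mathbb R^d}I_M(\phi,p).$$

Let $\mathcal F(\phi)$ be the linear space of *scores*
$$f(x,y)=\phi(x)\cdot\psi(y)+A(x)+B(y),$$
and let $\mathcal F_d$ be the union of these spaces over $\phi$. A score defines the model $q_f=p_0e^f/\langle e^f\rangle_{p_0}$. We measure its quality by the functional of Nguyen et al. (2010),
$$J(f)=\langle f\rangle_p-\langle e^f\rangle_{p_0}+1=\big\langle (w-1)f-\rho(f)\big\rangle_{p_0},\qquad \rho(v)=e^v-1-v .$$
The equivalence found by Globerson and Tishby then reads, for $f\in\mathcal F(\phi)$,
$$J(f)\ \le\ I[p]-D_{KL}[p|q_f]\ \le\ I_M(\phi,p)=\sup_{f'\in\mathcal F(\phi)}J(f').\tag{1}$$

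We verify Equation 1 in a way that allows zero cells. The constraints on $q$ say that $\langle f\rangle_q=\langle f\rangle_p$ for all $f\in\mathcal F(\phi)$, and under them $I[q]=D_{KL}[q|p_0]$. The minimax theorem, with $q$ ranging over the compact simplex, gives
$$I_M(\phi,p)=\min_q\sup_f\big\{D_{KL}[q|p_0]+\langle f\rangle_p-\langle f\rangle_q\big\}=\sup_f\big\{\langle f\rangle_p-\log\langle e^f\rangle_{p_0}\big\}.$$
The last expression in braces equals $I[p]-D_{KL}[p|q_f]$. It is at least $J(f)$, with equality once a constant is added to make $\langle e^f\rangle_{p_0}=1$. This proves Equation 1. In particular $I_d(p)=\sup_{f\in\mathcal F_d}J(f)$.

We will use the elementary bounds
$$\rho(v)\ge\frac{v^2}{2+|v|}\quad(v\in\mathbb R),\qquad\qquad \rho(v)\le v^2\quad(|v|\le1).\tag{2}$$
For $v=-a<0$ the first says that $(2+a)e^{-a}-2+a\ge0$. This function vanishes at $0$ and is nondecreasing. The other cases follow from the power series of $\rho$.

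Finally, let $R=\log\langle w\rangle_p$ be the Rényi information of order two. Since $p\le\nu$, we have $\langle w\rangle_p\le\sum_{x,y}p/\mu=|X|$, and similarly for $Y$. Thus $0\le R\le\log n$. Given $\varepsilon\in(0,1]$, we set
$$L=R+\log\frac8\varepsilon,\qquad K=\Big\lceil\log_2\frac{24L}{\varepsilon}\Big\rceil,\qquad\Lambda=4800\,dLK.\tag{3}$$
Note that $L>2$.

## 3. The Nature of the Global Optimum

We now show that whenever some features are informative, however large their values, a bounded quadratic problem detects this. For a *level* $s\in(0,1]$, consider vectors $a(x),b(y)$ in a Euclidean space of any dimension, subject to
$$|a(x)|\le1,\qquad|b(y)|\le1,\qquad\langle|a|^2\rangle_\mu\le s.$$
With $h(x,y)=a(x)\cdot b(y)$, define
$$S(s)=\max_{a,b}\Big\{\big\langle(w-1)h-h^2\big\rangle_{p_0}-\frac sd\,\langle|b|^2\rangle_\nu\Big\}.\tag{4}$$
In terms of the Gram matrix of the vectors, the constraints are linear and the objective is a concave quadratic. Equation 4 is therefore a semidefinite program. Let
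$$S^*=\max_{1\le j\le K}S(2^{-j})\ \ge 0.$$

To pass from arbitrary features to bounded ones, we shrink them on a small set of rows.

**Proposition 1** (Cohen et al., 2015) *Let $U$ be a space of functions on $X$ of dimension at most $r$, and let $s>0$. There is a function $\lambda:X\to[0,1]$ such that $O=\{x:\lambda(x)<1\}$ has $\mu(O)\le s$, and such that an orthonormal basis $u=(u_1,\dots,u_{r'})$ of $\{\lambda g:g\in U\}$ in $L^2(\mu)$ satisfies $|u(x)|^2\le r/s$ for all $x$.*

**Proof:** Theorem 2 of Cohen et al. (2015) states the following. Given a matrix with $r$ columns and numbers $c_x>0$, one can multiply its rows by weights in $[0,1]$ so that row $x$ has leverage score at most $c_x$, and the numbers $c_x$ of the altered rows sum to at most $r$. The leverage score is the squared norm of row $x$ in an orthonormal basis of the column space. Apply this to the columns $\sqrt\mu\,g_1,\dots,\sqrt\mu\,g_r$, where the $g_i$ span $U$, with $c_x=r\mu(x)/s$. The leverage scores after reweighting are $\mu(x)|u(x)|^2$. ∎

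The next proposition is the core of the argument. Each column of the table is examined at a level of its own.

**Proposition 2** *For every $p$, $d\ge1$ and $\varepsilon\in(0,1]$,*
$$I_d(p)\le\frac\varepsilon4+\frac\Lambda4\,S^*.$$

**Proof:** Fix $f\in\mathcal F_d$. All its columns $f_y=f(\cdot,y)$ lie in $U=\operatorname{span}\{1,A,\phi_1,\dots,\phi_d\}$, whose dimension is at most $r=d+2\le3d$. Define
$$G(\omega,v)=\omega v-e^v+1,\qquad J_y(g)=\big\langle G(w(\cdot,y),g)\big\rangle_\mu ,$$
so that $J(f)=\langle J_y(f_y)\rangle_\nu$. Also put $T(y)=\langle(\log w-L)_+\rangle_{p(x|y)}$. Since $(\log w-L)_+\le we^{-L}$,
$$\langle T\rangle_\nu\le e^{R-L}=\varepsilon/8.\tag{5}$$

*The cost of shrinking.* The function $G(\omega,\cdot)$ is concave and vanishes at $0$. Its supremum is $G^*(\omega)=\omega\log\omega-\omega+1\ge0$. Hence, for $\lambda\in[0,1]$,
$$G(\omega,\lambda v)\ge\lambda G(\omega,v)\ge G(\omega,v)-(1-\lambda)G^*(\omega).\tag{6}$$
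The loss in Equation 6 does not depend on $v$, which is why no bound on the features is needed. For any $O\subseteq X$,
$$\sum_{x\in O}\mu(x)G^*(w(x,y))\le(L-1)\,p(O|y)+\mu(O)+T(y).\tag{7}$$
Taking $O=X$ shows that every column satisfies $J_y(f_y)\le L+T(y)$.

*Regular columns gain little.* Fix a level $s$, put $\tau=s/r$, and take $\lambda,O,u$ from Proposition 1. Let $z(y)=\langle(w(\cdot,y)-1)u\rangle_\mu$. Call $y$ *regular at level $s$* if
$$|z(y)|\le\tfrac12\sqrt\tau\qquad\text{and}\qquad p(O|y)\le2s .$$
Suppose that $y$ is regular, and write $\lambda f_y=u\cdot v$ with $|v|=\theta\sqrt\tau$. Then $|\lambda f_y|\le\theta$ everywhere, and $\langle(\lambda f_y)^2\rangle_\mu=\theta^2\tau$. By Equation 2,
$$J_y(\lambda f_y)=z(y)\cdot v-\langle\rho(\lambda f_y)\rangle_\mu\le\tau\Big(\frac\theta2-\frac{\theta^2}{2+\theta}\Big)=\tau\,\frac{\theta(2-\theta)}{2(2+\theta)}\le\frac\tau4 .$$
Equations 6 and 7 now give
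$$J_y(f_y)\le\frac\tau4+2Ls+s+T(y)\le3Ls+T(y).\tag{8}$$

*Irregular columns are detected by the program.* Let $Y_1$ be the set of columns that violate the first condition. Take $a=\sqrt\tau\,u$. Take $b(y)=z(y)/(16|z(y)|)$ on $Y_1$, and $b=0$ elsewhere. These vectors are feasible, since $|a|\le1$ and $\langle|a|^2\rangle_\mu=\tau r'\le s$. The contribution of a column $y\in Y_1$ to Equation 4, divided by $\nu(y)$, is at least
$$\frac\tau{32}-\frac\tau{256}-\frac{s}{256d}\ \ge\ \frac\tau{64}.$$
Thus $s\,\nu(Y_1)\le64r\,S(s)$.

Let $Y_2$ be the set of columns that violate the second condition. Take the scalars $a=\mathbf 1_O$ and $b=\frac14\mathbf 1_{Y_2}$. On $Y_2$ we have $p(O|y)-\mu(O)\ge s$, so the corresponding contribution is at least $s/4-s/16-s/16=s/8$. Thus $s\,\nu(Y_2)\le8S(s)$, and altogether
$$s\cdot\nu\{y\text{ irregular at level }s\}\le(64r+8)S(s)\le200\,d\,S(s).\tag{9}$$

*Summing over the levels.* Let $s(y)$ be the smallest of $2^{-1},\dots,2^{-K}$ at which $y$ is regular, and let $s(y)=1$ if there is none. In both cases $J_y(f_y)\le3Ls(y)+T(y)$. If $s(y)>2^{-K}$, then $y$ is irregular at level $s(y)/2$. Equation 9 therefore gives
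$$\langle s(y)\rangle_\nu\le2^{-K}+400\,dK\,S^*.$$
By Equations 3 and 5,
$$J(f)\le3L\,2^{-K}+1200\,dLK\,S^*+\frac\varepsilon8\le\frac\varepsilon4+\frac\Lambda4S^*.$$
Taking the supremum over $f$ completes the proof. ∎

## 4. An Initialized Projection Algorithm

The vectors in Equation 4 have high dimension, and must be turned into $d$ features. We use the rounding of Krivine (1979), in the form given by Alon and Naor (2006). For any finite families of unit vectors $\hat a(x),\hat b(y)$, there are random signs $\xi(x),\zeta(y)$ with
$$\mathbb E[\xi(x)\zeta(y)]=\kappa\,\hat a(x)\cdot\hat b(y),\qquad\kappa=\tfrac2\pi\log(1+\sqrt2)>\tfrac12 .$$
They are the signs of a centered Gaussian vector. With $c=\log(1+\sqrt2)$, its covariances are $\sinh(c\,\hat a\cdot\hat a')$, $\sinh(c\,\hat b\cdot\hat b')$ and $\sin(c\,\hat a\cdot\hat b)$.

Given feasible $a,b$, apply this to their directions, which are chosen arbitrarily for zero vectors. Draw $d$ independent copies $(\xi_i,\zeta_i)$ and set
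$$\phi_i(x)=|a(x)|\,\xi_i(x),\qquad\psi_i(y)=\frac{|b(y)|\,\zeta_i(y)}{4\kappa d},\qquad f=\phi\cdot\psi.\tag{10}$$

**Proposition 3** *If $a,b$ are feasible in Equation 4 and have objective value $V$, then the score in Equation 10 satisfies $|f|\le\frac12$ and $\mathbb E\,J(f)\ge V/4$.*

**Proof:** We have $|f|\le1/(4\kappa)\le1/2$. In each cell, $f$ has mean $h/4$ and variance at most $|a(x)|^2|b(y)|^2/(4d)$. Since $p_0$ is a product distribution, Equation 2 gives
$$\mathbb E\,J(f)\ge\frac14\langle(w-1)h\rangle_{p_0}-\frac1{16}\langle h^2\rangle_{p_0}-\frac{\langle|a|^2\rangle_\mu\langle|b|^2\rangle_\nu}{4d}\ge\frac V4 .\qquad∎$$

The complete procedure appears in Figure 1. It differs from the algorithm of Globerson and Tishby only in its initialization.

> **Input:** A table $p(x,y)$, a dimension $d$, an accuracy $\varepsilon$ and a failure probability $\delta$.
>
> **Output:** Feature functions $\phi(x),\psi(y)\in\mathbb R^d$.
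>
> **Initialization:**
> * Put $\eta=\varepsilon/(4\Lambda)$. Solve Equation 4 to within $\eta$ for $s=2^{-1},\dots,2^{-K}$, and keep the best solution.
> * Round it by Equation 10, independently $\lceil(2/\eta)\log(1/\delta)\rceil$ times. Let $f_0$ be the score with the largest $J$.
>
> **Iterate:**
> * Starting from $q_{f_0}$, alternate the $I$-projections of the rows and of the columns.

Figure 1: The initialized projection algorithm.

Proposition 2 of Globerson and Tishby (2003) shows that a projection never increases $D_{KL}[p|q_f]$. This is the only property of the iterations that we need.

**Theorem 1** *Let $p$ be any finite table with rational entries. The initialization in Figure 1 runs in time polynomial in the input length, $d$, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, every score $f_t\in\mathcal F(\phi_t)$ with $D_{KL}[p|q_{f_t}]\le D_{KL}[p|q_{f_0}]$ satisfies*
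$$I_M(\phi_t,p)\ \ge\ I[p]-D_{KL}[p|q_{f_t}]\ \ge\ \frac{I_d(p)-\varepsilon}{\Lambda}.$$
*In particular this holds for every iterate of the projection algorithm. For fixed $\varepsilon$, the factor is $\Lambda=O(d\log n\log\log n)$.*

**Proof:** The algorithm solves $K$ semidefinite programs of polynomial size and performs polynomially many roundings. The retained solution has value at least $S^*-\eta$. By Proposition 3, the value $J(f)$ of one rounding has mean $\bar J\ge(S^*-\eta)/4$.

Since $|f|\le1/2$, we always have $J(f)\le1$. Markov's inequality for $1-J(f)$ gives
$$\Pr\{J(f)\ge\bar J-\eta\}\ge\frac{\eta}{1-\bar J+\eta}\ge\frac\eta2 .$$
Hence $J(f_0)\ge S^*/4-2\eta$ with probability at least $1-\delta$. In that event Proposition 2 gives
$$I_d(p)\le\frac\varepsilon4+\Lambda\big(J(f_0)+2\eta\big)=\frac{3\varepsilon}4+\Lambda J(f_0).$$
The claim follows from Equation 1. ∎

The factor depends on the table only through $R$. It is thus independent of the size of the table when the Rényi information is bounded. Propositions 2 and 3 also give a computable bracket for the global optimum,
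$$S^*/4\le I_d(p)\le(\varepsilon+\Lambda S^*)/4 .$$

### 4.1 Implementation - Partial Projections and Finite Samples

When $p$ has zero cells, an exact projection may lie on the boundary of the model. Theorem 1 applies equally to partial projections, as long as they do not increase the divergence.

The programs in Equation 4 have bounded feasible sets, and can be solved to the required accuracy by the ellipsoid method (Grötschel et al., 1988). The functional $J$ is $4$-Lipschitz in the maximum norm on $\{|f|\le1\}$. Finite precision in the rounding is therefore absorbed by the unused $\varepsilon/4$ in the proof.

For an empirical table of $N$ observations, the additive term can be removed. If $p=p_0$, then $I_d(p)=0$. Otherwise some cell has $|p-p_0|\ge N^{-2}$. Take the score equal to $\pm1/(2N^2)$ on that cell and to zero elsewhere. With the appropriate sign, Equation 2 gives $I_d(p)\ge1/(4N^4)$. Choosing $\varepsilon=1/(8N^4)$ in Theorem 1 yields
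$$I_M(\phi_t,p)\ge\frac{I_d(p)}{O(d\log^2N)}$$
in time polynomial in $N$, $d$ and $\log(1/\delta)$.

## 5. Computational Limits

We now show that the factor $\log n$ in Theorem 1 cannot be replaced by a smaller power of $\log n$. For a simple graph $H$, let $\alpha_r(H)$ be the largest fraction of its vertices that contains no clique of size $r+1$. Thus $\alpha_1(H)$ is the density of a largest independent set.

### 5.1 A Table Built from a Graph

Let $H$ have vertex set $V$ of size $m$. Take $X=Y=V\times\{1,\dots,k\}$, with $n=mk\ge16$, and write $\ell=\log n$. For $x=(u,i)$ and $y=(v,j)$, define
$$p(x,y)=\begin{cases}\dfrac1n\Big(1-\dfrac{\deg v}{8m}\Big)&\text{if }x=y,\\[2mm] \dfrac1{8n^2}&\text{if $u$ and $v$ are adjacent},\\[2mm] 0&\text{otherwise.}\end{cases}\tag{11}$$
Both marginals are uniform, and $p$ is an empirical table of $8n^2$ observations. Most of its information lies on the diagonal. Two features suffice to extract a constant share of the part that lies over an independent set.

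**Proposition 4** $\ I_2(p)\ge\frac14\,\alpha_1(H)\,\ell$.

**Proof:** Let $W$ be a largest independent set. Assign the distinct values $2,4,8,\dots$ to the elements of $W\times\{1,\dots,k\}$, and the value $0$ to all other elements. Call this function $\sigma$, and let $\phi=(\sigma,\sigma^2)$.

If $\sigma(y)=0$, put $f(\cdot,y)=0$. Otherwise put
$$f(x,y)=\ell-4\ell\Big(\frac{\sigma(x)}{\sigma(y)}-1\Big)^2-\log Z_y ,$$
where $Z_y$ makes $\langle e^{f(\cdot,y)}\rangle_\mu=1$. Then $f\in\mathcal F(\phi)$ and $J(f)=\langle f\rangle_p$.

Fix $y$ with $\sigma(y)\neq0$. For $x\ne y$ the square is at least $1/4$, so $Z_y\le1+ne^{-\ell}=2$. The off-diagonal mass of $p(x|y)$ is at most $1/8$. Since $W$ is independent, this mass lies on rows with $\sigma(x)=0$, where the square equals $1$. Therefore
$$\langle f\rangle_{p(x|y)}\ge\ell-\ell/2-\log2\ge\ell/4 .$$
Such columns have total mass $\alpha_1(H)$. ∎

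In the other direction, a score that extracts much information over a vertex must be very large there. A score of low rank cannot do this at all the vertices of a large clique.

**Proposition 5** *For every $D\ge1$, with $r=D+2$,*
$$I_D(p)\le\alpha_r(H)\,\ell+7r\log(rm\ell).$$

**Proof:** Let $f\in\mathcal F_D$ have $J(f)\ge0$. After optimizing $B(y)$, we may assume that $\langle e^{f(\cdot,y)}\rangle_\mu=1$ for every $y$. Then $J(f)=\langle f\rangle_p$. The matrix $g=\ell-f$ has rank at most $r$ and satisfies
$$\sum_xe^{-g(x,y)}=1,\qquad g\ge0,\qquad\langle g\rangle_p\le\ell.\tag{12}$$
Let $\bar g(u,v)$ be the average of $g$ over the $k\times k$ block indexed by $u,v$. The matrix $\bar g$ is nonnegative and also has rank at most $r$.

*Steep vertices are few.* If $u,v$ are adjacent, their block has mass $1/(8m^2)$, spread uniformly. Equation 12 then gives $\bar g(u,v)\le8m^2\ell$. Put $M=8rm^2\ell$, and call $v$ *steep* if $\bar g(v,v)>M$. A clique of $r+1$ steep vertices would give a strictly diagonally dominant submatrix of $\bar g$ of order $r+1$. Such a matrix is nonsingular, which contradicts the rank bound. The fraction of steep vertices is therefore at most $\alpha_r(H)$.

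*Other vertices gain little.* Fix a vertex $v$ that is not steep, and restrict $g$ to the block $(v,v)$. Let $Y'$ be the set of its columns whose average is at most $M\ell$. By Markov's inequality, $Y'$ omits at most $k/\ell$ columns.

Among the columns in $Y'$, choose a basis $y_1,\dots,y_{r'}$ of their span that has maximum volume. Here $r'\le r$. By Cramer's rule, every column in $Y'$ is a combination of these with coefficients in $[-1,1]$. (This is the barycentric spanner of Awerbuch and Kleinberg, 2008.)

Let $X'$ be the set of rows with $\sum_ig(x,y_i)\le rM\ell^2$. It omits at most $k/\ell$ rows. Partition $X'$ according to the integers $\lfloor r\,g(x,y_i)\rfloor$, $i\le r'$. The number of classes is at most
$$Q=(r^2M\ell^2+1)^r\le\big(9(rm\ell)^3\big)^r.$$
If $x,x'$ lie in one class and $y\in Y'$, then $|g(x,y)-g(x',y)|\le1$. Call a class *large* if it has at least $k/(Q\ell)$ rows. The other classes together hold at most $k/\ell$ rows.

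Suppose that $y\in Y'$, and that $y$, viewed as a row, lies in a large class. Summing over this class in Equation 12 gives
$$1\ge\frac{k}{Q\ell}\,e^{-g(y,y)-1},\qquad\text{that is,}\qquad f(y,y)\le1+\log(mQ\ell).$$
At most $3k/\ell$ indices $y$ are excluded, and for them $f(y,y)\le\ell$. The average of $f(y,y)_+$ over the $k$ indices is thus at most $4+\log(mQ\ell)$.

*Summing.* On the diagonal we have $p(y,y)\le1/n$ and $f(y,y)\le\ell$. Off the diagonal we have $p\le p_0/8$, so those cells contribute at most $\langle e^f\rangle_{p_0}/8=1/8$. Hence
$$J(f)\le\alpha_r(H)\,\ell+5+\log(m\ell)+\log Q .$$
Since $r\ge3$ and $rm\ell>8$, the terms $5$ and $\log(m\ell)$ are each at most $r\log(rm\ell)$, and $\log Q\le5r\log(rm\ell)$. ∎

### 5.2 Amplifying the Gap

We use the following consequence of the 2-to-2 Games Theorem (Khot et al., 2017; Dinur et al., 2018; Khot et al., 2023). For every sufficiently small $\beta>0$, it is NP-hard to distinguish graphs with $\alpha_1\ge1-1/\sqrt2-\beta$ from graphs with $\alpha_1\le\beta$. In particular, it is NP-hard to distinguish
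$$\alpha_1(H_0)\ge\tfrac14\qquad\text{from}\qquad\alpha_1(H_0)\le\beta.\tag{13}$$

Proposition 5 requires a bound on $\alpha_r$, and we obtain one from a graph product. The lexicographic power $H_0^t$ has as vertices the words of length $t$ over the vertices of $H_0$. Two words are adjacent if their first differing letters are adjacent. Its use for amplifying gaps in $\alpha_1$ is classical (Garey and Johnson, 1979).

**Proposition 6** *Let $H=H_0^{2j}$ and $r<2^j$. In the first case of Equation 13, $\alpha_1(H)\ge16^{-j}$. In the second case, $\alpha_r(H)\le(4\beta)^j$.*

**Proof:** The words over an independent set are independent, which gives the first claim.

For the second, let $c(t,i)$ be the largest density of a subset of $H_0^t$ with no clique of size $2^i$. For $t,i\ge1$, split such a subset according to the first letter. The letters whose part contains a clique of size $2^{i-1}$ are independent in $H_0$, since two adjacent ones would give a clique of size $2^i$. Therefore
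$$c(t,i)\le\beta\,c(t-1,i)+c(t-1,i-1).$$
Also $c(t,0)=0$ and $c(0,i)\le1$. Induction on $t$ gives $c(t,i)\le2^t\beta^{t-i}$. Now take $t=2j$ and $i=j$. ∎

**Theorem 2** *The following hold for $n\times n$ tables with uniform marginals and $8n^2$ observations.*

*(a) For all fixed $D\ge2$ and $C>1$, there is $c>0$ such that it is NP-hard to distinguish $I_2(p)\ge c\log n$ from $I_D(p)\le(c/C)\log n$.*

*(b) Fix $\gamma\in(0,1/3)$, and let $D=\lfloor(\log n)^{\gamma/6}\rfloor$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no randomized polynomial-time algorithm distinguishes, for all large $n$,*
$$I_2(p)\ge(\log n)^{1-\gamma}\qquad\text{from}\qquad I_D(p)\le(\log n)^{\gamma}.$$

**Proof:** Let $H_0$ be an instance of Equation 13 with $m_0$ vertices. We apply Equation 11 to $H=H_0^{2j}$, which has $m=m_0^{2j}$ vertices. If $r=D+2<2^j$, Propositions 4–6 give, in the two cases respectively,
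$$I_2(p)\ge\tfrac14\,16^{-j}\ell,\qquad\qquad I_D(p)\le(4\beta)^j\ell+7r\log(rm\ell).\tag{14}$$

For (a), fix $j$ with $2^j>r$, and put $c=16^{-j}/4$. Choose $\beta$ with $(4\beta)^j\le c/(2C)$. Let $k$ be a constant power of $m$, large enough that $7r\log(rm\ell)\le c\ell/(2C)$. The reduction takes polynomial time, and Equation 14 gives the claim.

For (b), fix $\beta$ with $4\beta\le2^{-5/\gamma}$, and put
$$\ell_0=(\log m_0)^{2/\gamma},\qquad j=\Big\lceil\frac\gamma5\log_2\ell_0\Big\rceil,\qquad k=\lceil e^{\ell_0}\rceil .$$
Then $\log m=2j\,\ell_0^{\gamma/2}=o(\ell_0)$, so $\ell=(1+o(1))\ell_0$. The table is built in time quasi-polynomial in $m_0$. For large $m_0$ we have $r<\ell_0^{\gamma/5}\le2^j$, so Equation 14 applies.

In the first case,
$$I_2(p)\ge\tfrac1{64}\,\ell\,\ell_0^{-4\gamma/5}\ge\ell^{1-\gamma}.$$
In the second case $(4\beta)^j\le1/\ell_0$, and so
$$I_D(p)\le\ell/\ell_0+O\big(\ell^{\gamma/6+\gamma/2}\log\ell\big)\le\ell^\gamma .$$
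A polynomial-time test would thus decide Equation 13 in quasi-polynomial time. ∎

Theorem 2 also limits algorithms that return features. Fix $d\ge2$. Suppose that a polynomial-time algorithm returns at most $(\log n)^{\gamma/6}$ rational features with
$$I_M(\phi,p)\ge\frac{I_d(p)-1}{(\log n)^{1-3\gamma}} .$$
Since $I_d\ge I_2$, its output has $I_M\ge\frac12(\log n)^{2\gamma}$ in the first case of (b). In the second case it has $I_M\le(\log n)^\gamma$. The number $I_M(\phi,p)$ is the minimum of a convex function over an explicit polytope, so it can be computed to within $1$ in polynomial time (Grötschel et al., 1988). The algorithm would therefore distinguish the two cases.

Since $\gamma$ is arbitrary, the exponent of $\log n$ in Theorem 1 is optimal. In the same way, (a) shows that every constant factor is NP-hard to achieve.

## 6. An Illustrative Problem

The following example shows that Theorem 1 does not follow from convergence to a local optimum.

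Let $X=Y=\{1,\dots,d\}\cup\{+,-\}$. Put $\omega(i)=\theta\in(0,1)$ and $\omega(\pm)=1$, and put $\chi(i)=0$ and $\chi(\pm)=\pm1$. For $M>0$ define
$$q(x,y)=\frac1Z\,\omega(x)\omega(y)\,e^{-M\mathbf 1[x=y\in\{1,\dots,d\}]},\qquad p(x,y)=q(x,y)+\frac{\chi(x)\chi(y)}{2Z},$$
where $Z\ge4$ normalizes $q$. The table $p$ is positive. The model $q$ has the score $f=\log(q/p_0)$, whose features $\phi_i=\mathbf 1_{\{i\}}$ describe only the rare symbols.

**Proposition 7** *For each $d$ and $\theta$, if $M$ is large enough, then $q$ is a strict local minimum of $D_{KL}[p|\cdot]$ among models with $d$ features. As $\theta\to0$, uniformly in $M$, we have $I_M(\phi,p)\to0$ and $I_d(p)\ge\frac1{16}-o(1)$.*

**Proof:** Let $c_0=\chi$ and $c_i=\mathbf 1_{\{i\}}-\mathbf 1_{\{+\}}$. For a function $g$ put
$$\Theta_{ij}(g)=\sum_{x,y}c_i(x)g(x,y)c_j(y),\qquad0\le i,j\le d.$$
Every $c_i$ sums to zero, so $\Theta$ maps $\mathcal F_d$ to singular matrices. Also $\Theta(f)=\operatorname{diag}(0,-M,\dots,-M)$.

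Let $qe^g$ be another model, with $g\neq0$ small. Since $\Theta(f+g)$ is singular, its Schur complement vanishes, and
$$|\Theta_{00}(g)|\le\frac1M\sum_{i\ge1}\big(\Theta_{0i}(g)^2+\Theta_{i0}(g)^2\big)\le\frac CM\langle g^2\rangle_q .$$
The constant $C$ depends only on $d$ and $\theta$, because the cells involved have $q\ge\theta/(d+2)^2$. Using $\langle e^g\rangle_q=1$ and Equation 2,
$$D_{KL}[p|qe^g]-D_{KL}[p|q]=\langle\rho(g)\rangle_q-\frac{\Theta_{00}(g)}{2Z}\ge\Big(\frac13-\frac C{8M}\Big)\langle g^2\rangle_q .$$
This is positive for $M\ge C$.

The distribution $q$ has the marginals of $p$ and the same conditional means of $\phi$. Hence $I_M(\phi,p)\le I[q]$. As $\theta\to0$, $q$ tends to the uniform distribution on $\{+,-\}^2$, so $I[q]\to0$. Finally, Equation 2 shows that the score $\chi(x)\chi(y)/4$ has $J\ge1/(2Z)-1/16$, and $Z\to4$. ∎

## 7. Discussion

### 7.1 The Size of the Guarantee

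Theorem 1 is a worst-case statement about orders of magnitude, and its constant has not been optimized. The amount it promises never exceeds one nat, although the projections may go on to extract far more. Theorem 2 shows that little more can be promised in general. Even when two features carry $(\log n)^{1-\gamma}$ nats, it is hard to find features that carry substantially more than $(\log n)^\gamma$.

### 7.2 Relations to Other Methods

Exponential family PCA (Collins et al., 2001) and generalized low-rank models (Udell et al., 2016) are also fitted by alternating minimization, in general without a global guarantee. Worst-case guarantees are known for entrywise $\ell_p$ approximation (see Anderson et al., 2026). They concern a residual norm, whereas $I_d$ is a gain in likelihood over independence.

Multiplicative guarantees for retained information have been studied for discrete summaries. Bateni et al. (2019) approximate the best quantizer for a binary label. Bhatt et al. (2021) bound the fraction of information that a quantizer can retain, and their grouping of symbols by divergence resembles our use of levels. Quantizers do not approximate SDR, however. On the table $X=Y$, a single real feature carries all of the information.

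Our rounding is that of Krivine and of Alon and Naor, and the reweighting is that of Cohen et al. The new step is Proposition 2, which links an unbounded likelihood problem to the bounded problems that those tools address.

Graph problems have been reduced to low-rank fitting by Peeters (1996), Gillis and Glineur (2011) and Hardt et al. (2014). The idea that a clique forces large rank comes from that line of work. Arvanitakis et al. (2026) show, under the Unique Games Conjecture, that the triplet accuracy of embeddings is hard to approximate. None of these results concerns mutual information.

## 8. Conclusions and Further Research

We have strengthened the local convergence theorem for SDR to a global guarantee that holds for every finite table. For fixed $d\ge2$ and fixed additive accuracy, its dependence on the size of the table is optimal up to a factor $(\log n)^{o(1)}$, unless NP has randomized quasi-polynomial algorithms.

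Three questions remain open. Our lower bound uses two features, so the case $d=1$ may be easier. We do not know whether the factor $d$ is necessary. Finally, when no additive error is allowed, our bounds for a table of $N$ observations leave a gap between $(\log N)^{1-\gamma}$ and $\log^2N$.
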